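\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\def\PE{\mathbb{E}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\KL{\operatorname{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Record filtering simulates every distributed localization protocol\\ when the overlap between monitors is nondegenerate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the localization of an attacked address by network monitors that may see partly the same traffic. Addresses are independent and have given background laws. Under a condition on the overlap, measured by $\gamma\in(0,1]$, every interactive protocol using $B$ bits can be replaced by record filtering: each monitor flags addresses from its own data, and only flagged addresses are tested. On average, $O(B/(\gamma\delta))$ background addresses are flagged. No false alarm probability increases. For every attack on one address, the detection probability drops by at most $\delta$ plus twice the false alarm probability of that address. The condition covers independent monitors, sampled Poisson traffic with arbitrary routing, and Gaussian traffic with private noise. For two monitors, we prove an analogue with no condition on the overlap, in which a sketch of local scores replaces the filter. We deduce an optimality property of top-$M$ filtering under a memory constraint, and exact communication exponents in Gaussian models.
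\end{abstract}

\section{Introduction}

The traffic of a distributed denial of service attack reaches its target through many links. Each monitor therefore sees only a modest change, in one time series among many thousands. Pooling all the series at a collector would reveal the target, but this is often too expensive, and the data must be reduced first.

Two kinds of reduction preserve the identity of the target. Sketches add up randomly chosen series \citep{kszc}. Record filtering keeps a few series and discards the others. \citet{llr} introduced the \emph{TopRank} algorithm, which keeps the $M$ largest counts of each time slot. They argued, from a toy problem and simulations, that it should be preferred to sketches for detecting large increases. \citet{llc} then proposed the decentralized algorithm \emph{DTopRank}, in which each monitor forwards its most significant series and the collector aggregates them. In their experiments it is nearly as accurate as the centralized algorithm and transmits far less. They also point out that, depending on the routing, several monitors may count the same packets.

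These works raise the question of whether anything is lost by filtering. A filter discards an address on local evidence, although the attacks of interest are those that no monitor can confirm alone. A general protocol could accumulate weak evidence over many rounds, or use the overlap between monitors to cancel the background.

The theory of censoring sensors \citep{rwb} optimizes the filter but takes the architecture for granted. Lower bounds against general protocols were obtained by \citet{shamir} and \citet{bgmnw}. The distributed data processing inequality of the latter is the closest earlier result. It concerns independent machines and a bounded likelihood ratio. \citet{ghps} extend it to planted mixtures and to memory constraints, and \citet{kj} study the information cost of testing a coin from independent samples. For dependent data, sharp results exist for particular two-party correlation problems \citep{hlps,st}. All these works bound the cost of a specified statistical task. In the Gaussian model, \citet{akn} analyze filters and leave their optimality open.

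The main contribution of this paper is a simulation theorem (Theorem~\ref{th:main}). For independent addresses and nondegenerate overlap, it turns an arbitrary protocol of $B$ bits into a filter that selects $O(B)$ addresses and detects nearly every attack that the protocol detects. The constant depends only on the overlap and on the tolerated loss of power. It does not otherwise depend on the number of monitors, the number of rounds or the window length, and no model is imposed on the attack. Theorem~\ref{th:oneshot} shows that protocols without feedback reduce similarly to the architecture of \emph{DTopRank}, with an extra factor equal to the number of monitors. When the overlap degenerates, filtering can be polynomially suboptimal. For two monitors, Theorem~\ref{th:sketch} shows that a sketch of local scores then suffices, whatever the joint law.

Several tools are borrowed. Conditioning to make the monitors independent, the direct sum over addresses, and the inequality behind (\ref{eq:Z}) come from \citet{bjks}. Lemma~\ref{lem:alarm} is a discrete estimate of the kind known for Hellinger processes \citep{js}, and its consequence (\ref{eq:jayram}) is due to \citet{jayram}. Testing a shared fake transcript is an idea from protocols without communication \citep{kllrx}. The passage from protocols to Euclidean embeddings is in the spirit of \citet{ajp} and \citet{akr}. To our knowledge, the three simulation theorems are new.

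Section~\ref{sec:methods} describes the methods and states the theorems. Section~\ref{sec:memory} applies them to a monitor with limited memory, and Section~\ref{sec:gauss} to Gaussian data. The proofs are in the appendix.

\section{Description of the methods}\label{sec:methods}

There are $D$ addresses and $K$ monitors. The \emph{record} of address $i$ is $X_i=(X_i^1,\dots,X_i^K)$, where $X_i^k$ is what monitor $k$ observes about $i$, typically a series of $P$ counts. All variables take values in standard Borel spaces. Under the \emph{background}, the records are independent with laws $\mu_1,\dots,\mu_D$. The components of one record may be dependent. An \emph{attack} on $i$ replaces $X_i$ by a value $x$ and leaves the law of the other records unchanged. This includes change-points of any size, at any time, split in any way among the monitors.

In a \emph{protocol}, the monitors write bits on a board that everyone can read. They have private coins and a shared random variable $R$, independent of the data. The board and $R$ determine who writes next, when the protocol stops, and which addresses the collector then reports. The length is bounded, but the bound plays no role. The \emph{cost} $B$ is the expected number of bits under the background. This model includes sketches and arbitrary feedback from the collector.

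Let $p_i$ be the probability that $i$ is reported under the background. Let $\phi_i(x)$ be the probability that $i$ is reported when its record is $x$. For the methods below, the same quantities are written $\tilde p_i$ and $\tilde\phi_i(x)$. Throughout, $C$ denotes an absolute constant.

\subsection{The filtering method}

\paragraph{1. Record filtering:} For each $i$, monitor $k$ decides whether to flag $i$. It uses only $X_i^k$ and shared or private randomness, and does not communicate.

\paragraph{2. Aggregation and test in the collector:} The collector obtains the complete record of each flagged address and applies a randomized test to that record. Other addresses are never reported.

\medskip
The \emph{load} $\Lambda$ of the method is the expected number of addresses flagged by at least one monitor under the background.

We say that the law of a record $X$ satisfies $(O_\gamma)$, for $\gamma\in(0,1]$, if at least one of the following holds.
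\begin{itemize}
\item[(a)] \emph{Maximal correlation.} There is a variable $W$ given which $X^1,\dots,X^K$ are independent, and $\Var\PE[f(X)\mid W]\le(1-\gamma)\Var f(X)$ for all bounded $f$.
\item[(b)] \emph{Sampled packets.} There are finitely many packet types $z$, for instance a route and a time slot, with independent Poisson counts $W=(W_z)$. Monitor $k$ keeps each packet of type $z$ with probability $q_{k,z}\le1-\gamma$, independently over packets and monitors. The observation $X^k$ is a function of the numbers of packets of each type that $k$ has kept.
\item[(c)] \emph{Gaussian traffic.} $X^k=W^k+Z^k$, where $W=(W^1,\dots,W^K)$ and $Z^1,\dots,Z^K$ are independent Gaussian vectors. Each $Z^k$ is centered and nondegenerate, and $\Cov Z^k\succeq\gamma\Cov X^k$.
\end{itemize}

\begin{theorem}\label{th:main}
Assume that each $\mu_i$ satisfies $(O_\gamma)$. For every protocol of cost $B$ and every $\delta\in(0,1)$, there is a filtering method such that
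\[
\Lambda\le\frac{CB}{\gamma\delta},\qquad
\tilde p_i\le p_i,\qquad
\tilde\phi_i(x)\ge\phi_i(x)-2p_i-\delta
\]
for all addresses $i$ and all records $x$.
\end{theorem}

\begin{remark}
Suppose that an address and its complete record can be written with $\ell\ge K$ bits. A filtering method is then a protocol of cost $O(K+\ell\Lambda)$: the monitors announce in turn the flagged addresses that are not yet on the board, and then write the records. The least cost of any protocol is thus determined by the least load of a filter, up to the factor $\ell/(\gamma\delta)$, the additive term $K$ and the stated loss of power. The term $2p_i$ is usually negligible, since $\sum_ip_i\le1$ when at most one address is reported.
\end{remark}

\begin{remark}
Independent monitors satisfy (a) with $\gamma=1$. In (b), the routing and the intensities are arbitrary, and sampling rates of at most $1/2$ give $\gamma=1/2$.

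Condition (a) also holds for i.i.d.\ time slots with finitely many values, if the support of one slot is connected by changes at one monitor at a time. Indeed, let $W$ reveal, in each slot, the counts of all monitors but one, chosen at random. For one slot, $\gamma$ is the spectral gap of the Gibbs sampler. The same $\gamma$ holds for every $P$, because the maximal correlation of independent pairs is the largest of their maximal correlations \citep{wits}.
\end{remark}

\begin{remark}
The filter depends on the protocol and on the background laws, but not on the attack. We do not claim that it is fast to compute. It is distribution-free in one important case. Suppose that the monitors are independent, each background series is i.i.d., and the protocol uses only the ranks within each series, with ties broken at random. The theorem then applies to the rank vectors, whose background law is fixed.
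\end{remark}

Step 2 needs one request from the collector, whereas \emph{DTopRank} uses no feedback. Call a protocol \emph{one-shot} if each monitor $k$ writes a single message, of expected length $B_k$, without reading the others.

\begin{theorem}\label{th:oneshot}
Assume that each $\mu_i$ satisfies $(O_\gamma)$. For every one-shot protocol and every $\delta\in(0,1)$, there is a method of the following form. Monitor $k$ flags addresses as in Step 1 and forwards $X_i^k$ for those that it has flagged. The collector decides on $i$ from the forwarded components of $X_i$, the identity of their senders and shared randomness. Under the background, monitor $k$ flags at most $CKB_k/(\gamma\delta)$ addresses on average. Moreover, $\tilde p_i\le p_i/\delta$ and $\tilde\phi_i(x)\ge\phi_i(x)-9\delta$ for all $i$ and $x$.
\end{theorem}

Theorem~\ref{th:main} reduces lower bounds for protocols to questions about single monitors. Suppose that all $\mu_i$ equal $\mu$, that the target is uniformly distributed, and that its record has law $\nu$. Let $L_k=d\nu^k/d\mu^k$ be the likelihood ratio of the marginal laws at monitor $k$, set to $\infty$ on the singular part.

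\begin{corollary}\label{cor:lr}
Assume that $\mu$ satisfies $(O_\gamma)$. If a protocol of cost $B$ reports at most one address, and reports the target with probability $\pi$, then for all $T\ge1$
\[
\pi\le\nu\Big(\max_kL_k>T\Big)+C\sqrt{\frac{\kappa TB}{\gamma D}}+\frac2D .
\]
Here $\kappa=K$ in general, and $\kappa=2$ if the monitors are independent under $\mu$.
\end{corollary}

\subsection{The sketching method}

Let $K=2$. If the monitors see almost the same traffic, comparing their data can cost much less than filtering. The following method does such a comparison.

\paragraph{1. Local scores:} Monitor $k$ computes a real score $f_i^k$ from $X_i^k$ and shared randomness.

\paragraph{2. Aggregation and test in the collector:} Address $i$ is a candidate if $z_i=f_i^1-f_i^2$ satisfies $|z_i|\ge1$. The collector applies a randomized test to the complete record of each candidate. Other addresses are never reported.

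\medskip
The \emph{energy} of the method is $\mathcal E=\sum_i\PE z_i^2$, computed under the background. It controls the cost of finding the candidates, by the following result of \citet{ccf}. For $z\in\mathbb R^D$ and an integer $b\ge1$, a \emph{CountSketch} consists of $O(b\log(D/\delta))$ random signed sums of coordinates of $z$. With probability at least $1-\delta$, it determines every $z_i$ within $b^{-1/2}\|z'\|_2$, where $z'$ is $z$ with its $b$ largest coordinates in absolute value removed.

By linearity, each monitor can sketch its own scores. Take $b=1+\lceil16\mathcal E/\delta\rceil$ and suppose that at most one address is attacked. By Markov's inequality, with probability at least $1-2\delta$, the other addresses contribute at most $\mathcal E/\delta$ to $\|z\|_2^2$ and all errors are at most $1/4$. The addresses whose estimate is at least $3/4$ in absolute value then include all candidates, and there are at most $1+4\mathcal E/\delta$ of them.

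\begin{theorem}\label{th:sketch}
Let $K=2$ and let the laws $\mu_i$ be arbitrary. For every protocol of cost $B$ and every $\delta\in(0,1)$, there is a sketching method such that
\[
\mathcal E\le\delta^{-2}\Big(12B+2\sum_ip_i\Big),\qquad
\tilde p_i\le p_i,\qquad
\tilde\phi_i(x)\ge\phi_i(x)-\delta
\]
for all $i$ and $x$.
\end{theorem}

\begin{remark}
Given the data, the scores built in the proof are mixtures of centered Gaussian variables of variance at most $6/\delta^2$. A precision of $O(\log(D/\delta))$ bits per number is therefore enough. For two monitors, a fixed loss of power and $\sum_ip_i\le1$, one sketch followed by one request is thus optimal among all protocols, up to logarithmic factors and the length of a record.
\end{remark}

\section{Application to a monitor with limited memory}\label{sec:memory}

\subsection{Description of the data}

We now compare the first step of \emph{TopRank} with all other ways of using a small memory. A single monitor observes $D$ counts in each of $P$ slots. Background counts are i.i.d.\ over addresses and slots, with law $F$. The target is uniformly distributed. Its counts are independent, with law $G$ in the last $n\ge1$ slots and $F$ before. We assume that $G\ll F$ and that $dG/dF$ is nondecreasing. This holds for an increase of a Poisson intensity.

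An \emph{algorithm with memory $m\ge1$} reads the slots in order. It may do any computation within a slot and has free access to a random string. It keeps only $m$ bits at the end of each slot, and it names an address from its final state. Any sketch of $m$ bits is of this kind.

\subsection{Performance of the methods}

\begin{corollary}\label{cor:top}
In this model, suppose that an algorithm with memory $m$ names the target with probability $\pi$. Let $\delta\in(0,1/2]$ and
\[
M=\Big\lceil C\,\delta^{-3}\log(1/\delta)\,\frac Pn\,m\Big\rceil .
\]
With probability at least $\pi-2\delta-2/D$, the target has one of the $M$ largest counts in at least one attacked slot, ties being broken at random.
\end{corollary}

When the attack lasts for a fixed fraction of the window, top-$M$ filtering with $M=O(m)$ therefore retains the target nearly as often as any algorithm with memory $m$ finds it. In this model, this supports the preference of \citet{llr} for filtering, against all competitors and for attacks of any intensity. The statement concerns the selection step only: a retained address must still be confirmed by a test.

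\section{Application to Gaussian data}\label{sec:gauss}

\subsection{Description of the data}

Let $X_i^k$ be a standardized difference between the traffic after and before a given time. Background records have law $N(0,\Sigma)$, with unit variances. The target is uniformly distributed, and the attack adds $a_k=\sqrt{2r_k\log D}$ to its $k$th component. The $r_k$ are fixed, $r=\max_kr_k\in(0,1)$ and $D\to\infty$. Since $r<1$, no monitor can find the target alone.

In this section, a protocol reports one address and its cost is its maximal length. We say that the \emph{optimal exponent} is $e$ if two statements hold. A cost of $D^{e+o(1)}$ suffices for a success probability tending to one. A cost of $D^{e-o(1)}$ is necessary for a success probability bounded away from zero.

\subsection{Performance of the methods}

\begin{corollary}\label{cor:gauss}
\begin{itemize}
\item[(i)] Let $K$ and $\Sigma\succ0$ be fixed, with $a^{\top}\Sigma^{-1}a>2\log D$. The optimal exponent is $1-r$.
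\item[(ii)] Let $K=2$ and $(r_1,r_2)=(r,0)$, and let the correlation be $1-D^{-s}$ with $0<s<1-r$. The optimal exponent is $1-r-s$. However, a filtering method that flags the target with probability bounded away from zero has load at least $D^{1-r-o(1)}$.
\item[(iii)] Let the monitors be independent, in any number, with all $r_k=r$. A success probability bounded away from zero requires a cost of at least $D^{(1-\sqrt r)^2-o(1)}$.
\end{itemize}
\end{corollary}

The condition in (i) is the one under which the centralized likelihood ratio test finds the target. Once it holds, only the strongest local signal affects the exponent, whatever the correlations.

In (ii), $(O_\gamma)$ holds with $\gamma=D^{-s}$. The factor $1/\gamma$ in Theorem~\ref{th:main} therefore cannot be replaced by $\gamma^{-c}$ with $c<1$. The optimal method here combines the two reductions: it thresholds the data and then sketches the result.

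The bound in (iii) is attained by the Top-1 algorithm of \citet{akn}, which uses $D^{(1-\sqrt r)^2+o(1)}$ monitors and bits. For one target and sufficiently many monitors, this answers their question on optimality at the level of exponents, even against interactive protocols.

\section{Conclusion}

For independent addresses and nondegenerate overlap, local selection followed by a central test simulates every protocol, with a number of selected addresses proportional to the number of bits of the protocol. For two monitors with arbitrary overlap, the same is true of a sketch of local scores. These results justify an architecture. They do not say that a particular score, such as the rank statistic of \emph{DTopRank}, is the best one.

One case is not covered: three or more monitors linked by exact conservation laws, without sampling or private noise. In full generality it contains three-party set disjointness in the number-on-the-forehead model, and we leave it open.

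\appendix
\section{Appendix}

Logarithms are natural. For a law $\Pi$ on a finite set, $\sqrt\Pi$ is the vector of square roots of its masses. For a random vector, $\Var Y=\PE\|Y-\PE Y\|^2$. Put
\[
H(\Pi,Q)=\tfrac12\|\sqrt\Pi-\sqrt Q\|^2=1-\textstyle\sum\sqrt{\Pi Q}.
\]
We use the standard facts that $2H\le\KL$ and that $H$ is subadditive over product measures. By the triangle inequality, every event $E$ satisfies
\begin{equation}\label{eq:event}
\big|\sqrt{\Pi(E)}-\sqrt{Q(E)}\big|\le\sqrt{2H(\Pi,Q)},\qquad
\Pi(E)\le2Q(E)+4H(\Pi,Q).
\end{equation}

Given $R$, a protocol is a finite binary tree. Each internal node belongs to one monitor, and the transcript $\tau$ is a leaf. A \emph{strategy} for monitor $k$ assigns a law on $\{0,1\}$ to each of its nodes. Let $w_k(v)$ be the product of the probabilities of the moves of $k$ on the path to $v$. The probability of reaching $v$ is $\prod_kw_k(v)$.

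The nonnegative functions $w_k$ that arise in this way are characterized by linear relations. They equal $1$ at the root, satisfy $w_k(v0)+w_k(v1)=w_k(v)$ at the nodes of $k$, and satisfy $w_k(v0)=w_k(v1)=w_k(v)$ at other nodes. An average of strategies is therefore a strategy. In particular, if a monitor draws part of its input privately, it still follows a strategy.

\subsection{Proof of Theorem \ref{th:main}}

The first lemma expresses the distance between two transcript laws through a product over the nodes of a path.

\begin{lemma}\label{lem:alarm}
Let $\Pi$ and $Q$ be laws on the leaves of a finite binary tree, given by transition probabilities $s_v$ and $q_v$. Put
\[
c_v=\sum_{b=0}^1\sqrt{s_v(b)q_v(b)},\qquad
\beta(v)=\prod_{u\prec v}c_u,\qquad
a=\sum_\tau Q(\tau)\{1-\beta(\tau)\},
\]
where $u\prec v$ means that $u$ is a strict ancestor of $v$. Then $a\le4H(\Pi,Q)$ and $H(\Pi,Q)\le16a$.
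\end{lemma}

\noindent\emph{Proof.} Write $H=H(\Pi,Q)$, and write $\Pi(v)$ and $Q(v)$ for the probabilities of reaching $v$. Set $g=\sqrt{\Pi Q}$ and $d=\sqrt\Pi-\sqrt Q$. Let $\Pi'$ have transitions $\sqrt{s_vq_v}/c_v$, chosen arbitrarily if $c_v=0$. Then $g=\Pi'\beta\le\Pi'$ at every node. Hence
\begin{equation}\label{eq:H}
H=\sum_\tau\Pi'(\tau)\{1-\beta(\tau)\}.
\end{equation}
Since $Q\le\Pi+Q=2g+d^2$, we obtain $a\le2\sum_\tau g(1-\beta)+\sum_\tau d^2\le4H$.

For the second inequality, cut each path at its first internal node $v$ with $\beta(v)c_v<1/2$, and make that node a leaf. Let $U$ be the set of these new leaves. All original leaves below $U$ have $\beta<1/2$, so $Q(U)\le2a$.

In the rest of the proof, sums are over the leaves of the pruned tree. These leaves have $\beta\ge1/2$. Also $\sum Q(1-\beta)\le a$, because $\beta$ is nonincreasing along paths. Let $H'=\frac12\sum d^2$, and note that $g=Q+d\sqrt Q\le2Q+d^2/4$. Applying (\ref{eq:H}) to the pruned tree gives
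\[
H'\le2\sum g(1-\beta)\le4a+\tfrac14\sum d^2=4a+\tfrac12H' .
\]
Thus $H'\le8a$. The leaves outside $U$ are original leaves, so
\[
H\le H'+\sum_Ug\le H'+2Q(U)+\tfrac12H'\le16a. \eqno\square
\]

Suppose that $Q$ and $\Pi$ come from two profiles of strategies. Let $\Pi^{(k)}$ be obtained from $Q$ by switching only the strategy of monitor $k$. Write $\beta=\prod_k\beta_k$, where $\beta_k$ collects the nodes of $k$. Then $\beta_k$ is the function $\beta$ of the pair $(\Pi^{(k)},Q)$, and $1-\beta\le\sum_k(1-\beta_k)$. Lemma~\ref{lem:alarm} gives
\begin{equation}\label{eq:jayram}
H(\Pi,Q)\le64\sum_kH(\Pi^{(k)},Q).
\end{equation}

The second lemma deals with the overlap. It bounds a distance that ignores $W$ by an information conditional on $W$.

\begin{lemma}\label{lem:overlap}
Let $(X,W)$ be as in $(O_\gamma)$. On a fixed tree, let each monitor $k$ follow a strategy that depends only on $X^k$. Let $\Pi_x$ be the law of $\tau$ when $X=x$, let $Q=\PE\Pi_X$, and let $I=I(X;\tau\mid W)$. Then $\PE H(\Pi_X,Q)\le130\,I/\gamma$.
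\end{lemma}

\noindent\emph{Proof.} Put $y=\PE\sqrt{\Pi_X}$. By Jensen's inequality, $0\le y\le\sqrt Q$ coordinatewise. Hence
\[
\PE H(\Pi_X,Q)=1-\langle y,\sqrt Q\rangle\le1-\|y\|^2=\Var\sqrt{\Pi_X}.
\]
Let $\bar\Pi_w=\PE[\Pi_X\mid W=w]$. Since $2H\le\KL$,
\begin{equation}\label{eq:info}
\PE\big\|\sqrt{\Pi_X}-\sqrt{\bar\Pi_W}\big\|^2\le I .
\end{equation}

\emph{Case (a).} For each leaf $\tau$, the variable $f=\sqrt{\Pi_X(\tau)}$ satisfies
\[
\gamma\Var f\le\PE\Var(f\mid W)\le\PE\big(f-\sqrt{\bar\Pi_W(\tau)}\big)^2 .
\]
Summing over $\tau$ gives $\Var\sqrt{\Pi_X}\le I/\gamma$.

In the other two cases, (\ref{eq:info}) gives $\Var\sqrt{\Pi_X}\le2I+2\Var\sqrt{\bar\Pi_W}$. It thus suffices to show that $\Var\sqrt{\bar\Pi_W}\le64I/\gamma$. We use the Poisson and Gaussian Poincar\'e inequalities \citep{blm}.

\emph{Case (b).} Let $\theta_z=\PE W_z$, and let $e_z$ be the $z$th unit vector. The Poisson inequality is $\Var f(W)\le\sum_z\theta_z\PE\{f(W+e_z)-f(W)\}^2$. Together with the identity $\theta_z\PE h(W+e_z)=\PE W_zh(W)$, it gives
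\begin{equation}\label{eq:poisson}
\Var\sqrt{\bar\Pi_W}\le\PE\sum_z2W_z\,H(\bar\Pi_{W-e_z},\bar\Pi_W).
\end{equation}
Fix $W=w$ and label the packets. Let $b_{jk}$ indicate that monitor $k$ keeps packet $j$. These bits are independent, so $\bar\Pi_w$ comes from a profile of strategies. Let $\bar\Pi_w^{jk}$ be the law of $\tau$ when $b_{jk}$ is forced to be $0$. As $b_{jk}=0$ has probability at least $\gamma$,
\[
I(b_{jk};\tau\mid W=w)\ge\gamma\KL(\bar\Pi_w^{jk}\,\|\,\bar\Pi_w)\ge2\gamma H(\bar\Pi_w^{jk},\bar\Pi_w).
\]
If packet $j$ has type $z$, forcing all its bits to $0$ produces $\bar\Pi_{w-e_z}$. By (\ref{eq:jayram}),
\[
2H(\bar\Pi_{w-e_z},\bar\Pi_w)\le\frac{64}\gamma\sum_kI(b_{jk};\tau\mid W=w).
\]
Now sum over all packets $j$. The bits are independent, $X$ is a function of them, and $\tau$ depends on them only through $X$. Hence $\sum_{j,k}I(b_{jk};\tau\mid W=w)\le I(X;\tau\mid W=w)$. Inserting this in (\ref{eq:poisson}) proves the claim.

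\emph{Case (c).} After a linear change of variables at each monitor, $Z=(Z^1,\dots,Z^K)$ is standard Gaussian and $\Cov W^k\preceq\gamma^{-1}\mathrm{Id}$. We have $\bar\Pi_w(\tau)=\prod_k\psi_k(w^k,\tau)$, where each $\psi_k(\cdot,\tau)$ is the Gaussian convolution of a function with values in $[0,1]$. Such a convolution is either identically zero, or positive and smooth. Discard the leaves for which some factor is identically zero. Differentiating the Gaussian density gives
\[
S_k:=\nabla\log\psi_k(w^k,\tau)=\PE[Z^k\mid W=w,\tau].
\]
For $k\ne l$,
\[
\sum_\tau\bar\Pi_w(\tau)S_kS_l^{\top}=\nabla_{w^k}\nabla_{w^l}^{\top}\sum_\tau\bar\Pi_w(\tau)=0 .
\]
The cross terms therefore vanish in the Gaussian inequality $\Var f(W)\le\PE[\nabla f^{\top}\Cov(W)\nabla f]$, once it is applied to $f=\sqrt{\bar\Pi_w(\tau)}$ and summed over $\tau$. This gives
\[
\Var\sqrt{\bar\Pi_W}\le\frac14\sum_k\PE\big[S_k^{\top}\Cov(W^k)S_k\big]\le\frac1{4\gamma}\PE\big\|\PE[Z\mid W,\tau]\big\|^2\le\frac I{2\gamma}.
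\]
The last step uses that a law with mean $u$ has divergence at least $\|u\|^2/2$ from the standard Gaussian law. A related bound on Fisher information appears in \citet{bo}. \hfill$\square$

\paragraph{Reduction to one address.} For each $j$, let $W_j$ be a variable given which the components of $X_j$ are independent. The pairs $(X_j,W_j)$ are taken independent. Put $\xi_i=(R,(W_j)_{j\ne i})$.

Fix $i$ and $\xi_i$. The other records are then independent across monitors, and can be regarded as private coins. We obtain a tree on which the strategy of monitor $k$ depends only on the component $x^k$ of the record $x$ of $i$. This holds for every $x$, whether or not it is typical of $\mu_i$.

Let $\Pi_x$ be the resulting law of $\tau$, let $Q=\int\Pi_x\,\mu_i(dx)$, and let $E_i$ be the set of leaves at which $i$ is reported. These objects depend on $i$ and $\xi_i$. Averaging over $\xi_i$,
\begin{equation}\label{eq:embed}
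\phi_i(x)=\PE\,\Pi_x(E_i),\qquad p_i=\PE\,Q(E_i).
\end{equation}
Let $I_i$ be the value of $I(X_i;\tau\mid W_i)$ for the given $\xi_i$, and write $\mathbf W=(W_1,\dots,W_D)$. The records are independent given $(\mathbf W,R)$, and the leaves form a prefix code given $R$. Therefore
\begin{equation}\label{eq:sum}
\sum_i\PE I_i=\sum_iI(X_i;\tau\mid\mathbf W,R)\le I(X_1,\dots,X_D;\tau\mid\mathbf W,R)\le B\log2 .
\end{equation}

\paragraph{Construction of the filter.} Take the $W_j$ given by $(O_\gamma)$, and let $N=\lceil24/\delta\rceil$. For each $i$, the shared randomness contains a copy of $\xi_i$ and $N$ leaves $\tau_1,\dots,\tau_N$ drawn independently from the corresponding $Q$. All these variables are simulated, and are independent of the actual data.

Apply Lemma~\ref{lem:alarm} to $(\Pi_x,Q)$, and write $a(x)$ for the quantity $a$. The transitions of $Q$ do not depend on $x$. At a node of monitor $k$, those of $\Pi_x$ depend only on $x^k$. Consequently
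\[
\beta(\tau)=\prod_k\beta_k(x^k,\tau),
\]
and monitor $k$ can compute its own factor. Using a private coin, it flags $i$ with probability
\[
1-\prod_{n=1}^N\beta_k(x^k,\tau_n).
\]
Given $\xi_i$, the probability that no monitor flags $i$ is then $\{1-a(x)\}^N$. If $i$ is flagged, the collector obtains $x$ and reports $i$ with probability $\Pi_x(E_i)$.

By (\ref{eq:embed}), $\tilde p_i\le p_i$. By (\ref{eq:event}) and Lemma~\ref{lem:alarm}, $\Pi_x(E_i)\le2Q(E_i)+64a(x)$. Hence
\[
\phi_i(x)-\tilde\phi_i(x)=\PE\big[\Pi_x(E_i)\{1-a(x)\}^N\big]\le2p_i+64\sup_{a\ge0}ae^{-Na}\le2p_i+\frac{24}N\le2p_i+\delta .
\]
Finally, $i$ is flagged with probability at most $Na(x)\le4NH(\Pi_x,Q)$. Lemma~\ref{lem:overlap} and (\ref{eq:sum}) give $\Lambda\le520NB\log2/\gamma$. Since $N\le25/\delta$, the proof is complete. \hfill$\square$

\subsection{Proof of Theorem \ref{th:oneshot}}

Use the same reduction, with a simulated copy of $\xi_i$. The messages are independent given $\xi_i$ and $x$, so $\Pi_x=\bigotimes_kQ_k^{x^k}$, where $Q_k^{x^k}$ is the law of the $k$th message. Let $Q_k$ be its average under $\mu_i$. Monitor $k$ flags $i$ if
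\[
H(Q_k^{x^k},Q_k)>\frac\delta{2K}.
\]
Apply Lemma~\ref{lem:overlap} and (\ref{eq:sum}) to the protocol that consists of the $k$th message alone. By Markov's inequality, monitor $k$ flags at most $260KB_k\log2/(\gamma\delta)$ addresses on average.

Let $S$ be the set of monitors that flag $i$. The collector can compute
\[
\Pi^S_x=\bigotimes_{k\in S}Q_k^{x^k}\otimes\bigotimes_{k\notin S}Q_k ,
\]
and it reports $i$ if $\Pi_x^S(E_i)>4\delta$. By subadditivity, $H(\Pi_x,\Pi_x^S)\le\delta/2$ for every $x$. By (\ref{eq:event}), the square roots of $\Pi_x(E_i)$ and $\Pi_x^S(E_i)$ thus differ by at most $\sqrt\delta$.

If $i$ is reported, then $\Pi_x(E_i)>\delta$. Markov's inequality and (\ref{eq:embed}) give $\tilde p_i\le p_i/\delta$. If $i$ is not reported, then $\Pi_x(E_i)\le9\delta$. Hence $\phi_i(x)\le\tilde\phi_i(x)+9\delta$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:sketch}}

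Let $W_j=(k_j,X_j^{k_j})$, where the $k_j$ are independent and uniform on $\{1,2\}$. Given $W_j$, one component of $X_j$ is constant, so the two components are independent. The reduction to one address therefore applies. For the given $\xi_i$,
\[
2I_i=I(X_i^2;\tau\mid X_i^1)+I(X_i^1;\tau\mid X_i^2).
\]

Fix versions of the conditional laws under $\mu_i$, defined at every point, and put
\[
A=\int\Pi_{(x^1,y)}\,\mu_i(dy\mid x^1),\qquad A'=\int\Pi_{(y,x^2)}\,\mu_i(dy\mid x^2).
\]
The law $A$ depends on $x$ only through $x^1$, and $A'$ only through $x^2$. When $x\sim\mu_i$, the triangle inequality through $\sqrt{\Pi_x}$ and the bound $2H\le\KL$ give, for fixed $\xi_i$,
\begin{equation}\label{eq:energy}
\PE\|\sqrt A-\sqrt{A'}\|^2\le4I_i .
\end{equation}

Now let $x$ be arbitrary. Write $\Pi_x=w_1w_2$, $A=w_1\bar w_2$ and $A'=\bar w_1w_2$, where the bars denote the averaged strategies. Then $\Pi''=\bar w_1\bar w_2$ is also a probability law. At each leaf,
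\[
\sqrt{A\Pi_x}+\sqrt{A'\Pi''}=(w_1+\bar w_1)\sqrt{w_2\bar w_2}\ge2\sqrt{AA'} .
\]
Summing over the leaves, and using $H(A',\Pi'')\ge0$, gives
\begin{equation}\label{eq:Z}
H(\Pi_x,A)\le2H(A,A').
\end{equation}

Define the vectors $u^1=(\sqrt A,\sqrt{A(E_i)/2})$ and $u^2=(\sqrt{A'},0)$, and put $\Delta=\|u^1-u^2\|$. Monitor $k$ can compute $u^k$. By (\ref{eq:event}) and (\ref{eq:Z}),
\[
\Pi_x(E_i)\le\min(1,4\Delta^2)\le2\Delta .
\]
By (\ref{eq:embed}), (\ref{eq:sum}) and (\ref{eq:energy}), the sum over $i$ of the background expectations of $\Delta^2$ is at most $3B+\frac12\sum_ip_i$.

Let $g$ be a shared standard Gaussian vector, and set $f_i^k=2\langle g,u^k\rangle/\delta$. Given $\xi_i$ and $x$, the difference $z_i$ has law $N(0,4\Delta^2/\delta^2)$. This gives the bound on $\mathcal E$.

The collector reports a candidate with probability $\Pi_x(E_i)$, so $\tilde p_i\le p_i$. If $\Delta>0$, then $|z_i|<1$ with probability at most $\delta/(2\Delta)$, and the loss of detection probability is at most $2\Delta\cdot\delta/(2\Delta)=\delta$. If $\Delta=0$, then $\Pi_x(E_i)=0$ and nothing is lost. \hfill$\square$

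\subsection{Proof of Corollary \ref{cor:lr}}

Consider any filtering method, fix an address, and condition on the shared randomness. Let $\alpha_k$ be the probability under $\mu$ that monitor $k$ flags the address, and let $\alpha$ be the probability that some monitor does. Under $\nu$, the probability that $k$ flags it while $L_k\le T$ is at most $T\alpha_k$. The address is thus flagged with probability at most
\[
\nu\Big(\max_kL_k>T\Big)+T\min\Big(1,\sum_k\alpha_k\Big).
\]
The minimum is at most $K\alpha$. For independent monitors it is at most $2\alpha$, since $\alpha\ge1-\exp(-\sum_k\alpha_k)$. A uniformly distributed target is therefore flagged with probability at most
\begin{equation}\label{eq:filter}
\nu\Big(\max_kL_k>T\Big)+\frac{\kappa T\Lambda}D .
\end{equation}
Put $y=\kappa TB/(\gamma D)$. Theorem~\ref{th:main} and $\sum_ip_i\le1$ give
\[
\pi\le\nu\Big(\max_kL_k>T\Big)+\frac{Cy}\delta+\delta+\frac2D .
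\]
Take $\delta=\sqrt y$ if $0<y<1$, and let $\delta\to0$ if $y=0$. For $y\ge1$ there is nothing to prove. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:top}}

Regard each slot as a separate monitor, which writes on the board the state of the algorithm at the end of that slot. This is a protocol of cost $Pm$ with independent monitors. The local likelihood ratio is $L=dG/dF$ in attacked slots, and $1$ in the others. Let $C_1$ be the constant of Corollary~\ref{cor:lr}, and put
\[
T=\frac{\delta^2D}{2C_1^2Pm},\qquad\lambda=\frac{\log(1/\delta)}n .
\]
Attach an independent uniform variable to each count, and order the pairs lexicographically. We keep the notation $F$, $G$ for the laws of the pairs.

We claim that there is an upper set $A$ with $F(A)\le\lambda/T$ that the target visits in some attacked slot with probability at least $\pi-\delta-2/D$.

If $T\ge1$ and $G(L>T)\le\lambda$, take $A=\{L>T\}$. Then $F(A)\le G(A)/T\le\lambda/T$, and Corollary~\ref{cor:lr} gives the probability bound.

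Otherwise, take an upper set $A$ with $G(A)=\min(1,\lambda)$. The target visits it with probability at least $1-\delta$. If $T\ge1$, this set can be chosen inside $\{L>T\}$, so $F(A)\le G(A)/T$. If $T<1$, the monotonicity of $L$ gives $F(A)\le G(A)\le G(A)/T$. This proves the claim.

Consider the first attacked slot in which the target is in $A$. Every address ranked above the target in this slot is also in $A$. The other addresses are independent of the target, so the expected number of them in $A$ is at most
\[
\frac{D\lambda}T=2C_1^2\,\delta^{-2}\log(1/\delta)\,\frac Pn\,m .
\]
By Markov's inequality, this number reaches $M$ with probability at most $\delta$, provided $C\ge2C_1^2$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:gauss}}

\emph{Lower bounds.} Under the attack, $\log L_k=r_k\log D+a_kN_k$, where each $N_k$ is standard Gaussian. Condition (c) holds with $\gamma$ equal to the smallest eigenvalue of $\Sigma$. This is a constant in (i), and $D^{-s}$ in (ii). Corollary~\ref{cor:lr} with $T=D^{r+\varepsilon}$, for arbitrary $\varepsilon>0$, gives both lower bounds on the cost. The bound on the load in (ii) follows from (\ref{eq:filter}) with the same $T$.

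For (iii), suppose that the length is at most $D^\eta$ with $0<\eta<(1-\sqrt r)^2$. At most $D^\eta$ monitors write. Given the target, their data are i.i.d. We may therefore replace each newly called monitor by the first unused one, without changing the joint law of the target and the transcript. So we may assume that $K\le D^\eta$. By a union bound, with probability tending to one,
\[
\max_kL_k\le T:=D^{r+2\sqrt{r\eta}+\varepsilon}.
\]
Since $\eta+r+2\sqrt{r\eta}=(\sqrt\eta+\sqrt r)^2<1$, Corollary~\ref{cor:lr} with $\kappa=2$ and $\gamma=1$ gives $\pi\to0$ when $\varepsilon$ is small.

\emph{Upper bounds.} Put $t=\sqrt{2r\log D}-(\log D)^{1/4}$. A standard Gaussian variable exceeds $t$ with probability $D^{-r+o(1)}$. All the events below have probability tending to one, and the protocols abort if they exceed their budget.

In (i), a monitor with $r_k=r$ flags the addresses whose value exceeds $t$. There are at most $D^{1-r+o(1)}$ of them, and the target is one. Their records are sent with precision $1/D$. The collector reports the flagged address that maximizes $a^{\top}\Sigma^{-1}X_i$. Divided by $(a^{\top}\Sigma^{-1}a)^{1/2}$, this statistic has unit variance. Its mean is zero under the background, and at least $(1+c)\sqrt{2\log D}$ at the target, for a fixed $c>0$. The maximizer is thus the target.

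In (ii), both monitors use the score $f(x)=\min\{1,(x-t)_+\}$, so that $z_i=1$ at the target. For a background address, $z_i=0$ unless one component exceeds $t$. Moreover,
\[
|z_i|\le|X_i^1-X_i^2|\le D^{-s/2}\log D ,
\]
except with a probability smaller than every power of $1/D$. Hence $\mathcal E\le D^{1-r-s+o(1)}$, and all background differences are $o(1)$. These properties persist when the scores are rounded to multiples of $1/D$. A \emph{CountSketch} with $\delta=1/\log D$ estimates every $z_i$ within $1/4$, using $D^{1-r-s+o(1)}$ bits. The largest estimate identifies the target. \hfill$\square$

\end{document}
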